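# Instance-Optimal Density Estimation for Local Treatment Effects with Instruments of Arbitrary Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

With a binary instrument, the outcome density of compliers is recovered by subtracting the outcomes of noncompliers from a mixture. Jung, Tian and Bareinboim bounded the error of a double machine learning kernel estimator of this density, for a fixed share of compliers and bounded noncomplier densities. We determine the optimal error, up to constants, for every noncomplier distribution, every complier share $\Delta$, and every Hölder order and outcome dimension. One debiased estimator attains it without knowing the noncomplier distribution or $\Delta$. Its kernel is learned from the gaps between observed noncomplier outcomes. The rate has a closed form, which yields a necessary and sufficient condition for consistency. In particular, the usual requirement $n\Delta^2\to\infty$ is not necessary. In an example with bounded densities, the earlier estimator is inconsistent for every bandwidth sequence, while ours converges at a polynomial rate.

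## 1 Introduction

When subjects can ignore their assigned treatment, the assignment may still serve as an *instrumental variable* (IV). If nobody acts against the assignment, it identifies the distribution of each potential outcome among *compliers*, whose treatment follows the instrument [2, 3, 4]. The density $\psi$ of this distribution is the *local treatment effect (LTE) density*.

For an outcome in $\mathbb R^d$, Jung, Tian and Bareinboim [1, Thm. 1] proved that a double machine learning (DML) kernel estimator, called KLTE, satisfies

$$\hat\psi_h(y)-\psi(y)=O_P\big((nh^d)^{-1/2}+h^2+R_2\big),\tag{1}$$

where $h$ is the bandwidth and $R_2$ is a product of nuisance errors. Their analysis fixes the complier share $\Delta$ and requires bounded outcome densities for noncompliers too. Both restrictions matter: instruments are often weak, and outcomes such as financial assets may pile up at zero among people who never join a savings plan.

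In this paper, we remove both restrictions and replace (1) by a rate that is optimal instance by instance. The idea is that a treated unit whose outcome falls in a wide gap between always-takers is probably a complier, and should receive more weight.

- We construct a DML estimator from these gaps and bound its risk in finite samples (Thm. 1). We evaluate the bound in closed form (Thm. 2).
- We prove a matching lower bound (Thm. 3). It applies even to estimators that are told the noncomplier distribution function to within $1/n$, or within about $(\log n)/n$ when nuisance error is allowed.
- We characterize consistency (Cor. 3), square the $f$-divergence rate of [1] for densities bounded away from zero (Cor. 2), and separate our estimator from KLTE (Prop. 1).

### 1.1 Related work

**Causal density estimation.** The closest work is [1], whose orthogonal score we use within the DML framework [5]. Complier densities are also estimated by local regression in [6], and counterfactual densities without instruments are studied in [7]. Kim [8] learns a kernel aligned with the geometry of the target law. Ours is learned to avoid a different law, the one being subtracted.

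**Weak instruments & mixture structure.** Under the asymptotics of Staiger and Stock [9], here $\Delta\asymp n^{-1/2}$, standard IV estimators are inconsistent. A minimax impossibility result at the weak-instrument boundary for nonparametric IV regression appears in [10]. The complier mixture structure is exploited in [4, 11]. The estimator in [11] gains in finite samples but is asymptotically equivalent to the standard one. Weighting by compliance predicted from covariates [12] reduces variance but in general changes the estimand.

**Contaminated densities.** Mixtures with a known background are treated in [13]. Liu and Gao [14] find worst-case pointwise rates under contamination. Here the background is unknown but separately sampled, and we obtain the rate for each background.

**Techniques.** The duality between linear estimators and moduli of continuity is due to Donoho and Liu [15, 16]. Design-dependent rates occur in regression [17], and our notion of optimality over small neighborhoods is in the spirit of [18]. Leave-one-out stability [19] and the random-sign mixtures of [20, 21] are established tools. To our knowledge, the gap criterion, its oracle inequality (Lemma 2), and the resulting rate are new.

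## 2 LTE estimation: setting and assumptions

Outcomes lie in $\mathcal Y=[0,1)^d$. We write $|B|$ for volume, $\|\cdot\|_p$ for Lebesgue norms on $\mathcal Y$, $\|\cdot\|$ for the $L^2(P)$ norm, and $\mu(\phi)=\int\phi\,d\mu$. Fix $s>0$, $L>1$ and $\eta\in(0,1/4]$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $(s,d,L,\eta)$.

Let $\ell=\lceil s\rceil-1$. The norm $\|g\|_{C^s}$ is the largest sup norm of the derivatives of order at most $\ell$, plus the largest $(s-\ell)$-Hölder constant of those of order $\ell$.

**IV model.** We observe $4n$ independent copies of $(W,Z,X,Y)$, with $n\ge4$. Here $W$ is a covariate, $Z\in\{0,1\}$ is the instrument, $X=X_Z\in\{0,1\}$ is the treatment, and $Y=Y_X$ is the outcome. The target $\psi$ is the density of $Y_1$ given $X_1>X_0$. The density of $Y_0$ is covered by replacing $(Z,X)$ with $(1-Z,1-X)$.

**Assumption 1 (Valid monotone instrument).** $Z\perp(X_0,X_1,Y_0,Y_1)\mid W$, $X_1\ge X_0$, and $\Delta_P\equiv P(X_1>X_0)>0$.

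**Assumption 2 (Positivity).** $\pi(W)\equiv P(Z=1\mid W)\in[\eta,1-\eta]$.

**Assumption 3 (Smooth target).** $\|\psi\|_{C^s}\le L$.

The smoothness used in [1] corresponds to $s=2$. We assume nothing about the *always-taker measure* $A_P(B)\equiv P(Y_1\in B,X_0=1)$. Put $M\equiv A_P+\Delta_P\psi\,dy$.

**DML score.** A *kernel* is any bounded Borel function $\phi$ on $\mathcal Y$. Let $\theta_z[\phi](w)=E[\phi(Y)X\mid Z=z,W=w]$. Then $E\theta_0[\phi]=A_P(\phi)$ and $E\theta_1[\phi]=M(\phi)$, whose difference is $\Delta_P\int\phi\psi$.

Split the data into folds $\mathcal D_0,\dots,\mathcal D_3$ of size $n$. Arbitrary learners trained on $\mathcal D_0$ supply $\hat\pi\in[\eta,1-\eta]$ and, for a given $\phi$, $\hat\theta_z[\phi]$. Write $\hat\pi_1=\hat\pi$ and $\hat\pi_0=1-\hat\pi$. Let $\hat U[\phi]$ be the average over $\mathcal D_3$ of

$$V[\phi]=\frac{2Z-1}{\hat\pi_Z(W)}\big\{\phi(Y)X-\hat\theta_Z[\phi](W)\big\}+\hat\theta_1[\phi](W)-\hat\theta_0[\phi](W).$$

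In this notation KLTE is $\hat U[K_{h,y}]/\hat U[1]$, with $K_{h,y}$ a smoothing kernel centered at $y$.

**Nuisance error.** Define

$$e(\phi)=\sum_z\|\hat\theta_z[\phi]-\theta_z[\phi]\|,\qquad R(\phi)=\sum_zE_W\big|(\hat\pi-\pi)(\hat\theta_z[\phi]-\theta_z[\phi])\big|.$$

The analyst chooses a tolerance $\rho\in[0,\eta/(4L)]$ for the relative size of the product error. The error exceeding that tolerance is

$$\mathcal R(\phi)=\frac1{\Delta_P}\Big(R(\phi)+\frac{e(\phi)}{\sqrt n}-\rho M(|\phi|)-2\sqrt{M(\phi^2)/n}\Big)_+.\tag{2}$$

The choice $\rho=0$ is allowed. We always have $\Delta_P\mathcal R(\phi)\le(\|\hat\pi-\pi\|+n^{-1/2})e(\phi)$, which is the product form in (1).

## 3 Gap-kernel-based approach

We first put the outcomes in a linear order. Let $\tau(y)\in[0,1)$ interleave the binary digits of the coordinates of $y$, using expansions that do not end in all ones. The map $\tau$ is injective and preserves Lebesgue measure. Each half-open dyadic cube is the preimage of an interval. For $d=1$, $\tau$ is the identity.

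**Definition 1 (Gaps).** Take finitely many cut points in $[0,1]$, always including $0$ and $1$. Their *gaps* are the sets $\{a<\tau<b\}$ for consecutive cut points $a<b$. For a family $\mathcal S$ of gaps, let
$$\|\phi\|_{\mathcal S,p}=\Big(\sum_{S\in\mathcal S}\operatorname*{ess\,sup}_S|\phi|^p\Big)^{1/p},$$
where essential suprema refer to Lebesgue measure.

Units with $(Z,X)=(0,1)$ are known to be always-takers. Let $\mathcal S$ be the gaps of their values $\tau(Y)$ in $\mathcal D_2$. Let $m=\lceil\log n\rceil$. Sort the corresponding values in $\mathcal D_1$, with multiplicity, and let $\mathcal S'$ be the gaps of those of rank $m,2m,\dots$. Our penalty is

$$\hat H(\phi)=\|\phi\|_{\mathcal S,2}^2+\rho^2m^2\|\phi\|_{\mathcal S',1}^2 .$$

A gap is charged for the height of $\phi$ regardless of its width. Wide gaps are therefore cheap places to put mass.

We need two functionals, $\delta_y(g)=g(y)$ and $I(g)=\int g$. For either functional $T$, let $b_T(\phi)=\sup_{\|g\|_{C^s}\le1}|\int\phi g-T(g)|$. For $t>0$, define

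$$G_{t,T}(\phi)=t^2\{b_T(\phi)+\rho\|\phi\|_1\}^2+t\|\phi\|_2^2,$$

$$G^\circ(\phi)=\begin{cases}\|\phi\|_2^4&\text{if }b_I(\phi)+\rho\|\phi\|_1\le\eta/(4L),\\ \infty&\text{otherwise.}\end{cases}$$

**Definition 2 (GLTE estimator).** Let $\hat\phi^\circ$ minimize $G^\circ+\hat H$, and let $\hat\phi_{t,T}$ minimize $G_{t,T}+\hat H$. Estimate the number of compliers by $\hat N=n\hat U[\hat\phi^\circ]$, and set $\hat t=2^{\lfloor\log_2\hat N\rfloor}$. The gap-kernel estimator is

$$\hat\psi(y)=\hat U[\hat\phi_{\hat t,\delta_y}]\big/\hat U[\hat\phi_{\hat t,I}],$$

clipped to $[0,L]$. It is set to zero if $\hat N\le0$ or the denominator vanishes.

Each objective is finite at $\phi=1$ and is strictly convex, coercive and lower semicontinuous on $L^2$. Its minimizer is therefore unique, and it is bounded and measurable in the data. We take the version given by the upper limit of averages over shrinking dyadic cubes, reset to zero at all cut points of $\mathcal S$ and $\mathcal S'$. On each gap, this version is bounded everywhere by its essential supremum.

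### 3.1 Convergence analysis

Fix a sub-probability measure $A$ on $\mathcal Y$, a share $\Delta\in(0,1]$, and a resolution $k\in[1,n]$. The estimator uses none of these. Put $N=n\Delta$ and $F_A(t)=A\{\tau\le t\}$.

**Definition 3 (Local model and rate).** The class $\mathcal P(A,\Delta,k)$ consists of the laws satisfying Assumptions 1–3 with
$$\sup_t|F_{A_P}(t)-F_A(t)|\le k/n,\qquad \Delta/2\le\Delta_P\le2\Delta .$$
Let $\mathcal Q$ be the gaps of the quantiles $c_j=\inf\{t\ge0:F_A(t)\ge jk/n\}$, for $1\le j\le J\equiv\lfloor nA(\mathcal Y)/k\rfloor$. Set

$$\sigma(\phi)=\frac{\|\phi\|_2}{\sqrt N}+\frac{\sqrt k\,\|\phi\|_{\mathcal Q,2}}{N}+\rho\|\phi\|_1+\frac{\rho k\|\phi\|_{\mathcal Q,1}}N,$$

$$\omega(T)=\inf_\phi\{b_T(\phi)+\sigma(\phi)\},\qquad \varepsilon(y)=\omega(\delta_y)+\omega(I).$$

We first analyze a fixed kernel and then the cost of learning it.

**Lemma 1 (Error for a fixed kernel).** *Let $P\in\mathcal P(A,\Delta,k)$, and hold $\phi$ and the nuisance estimates fixed. Then*
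$$|\hat U[\phi]/\Delta_P-T(\psi)|\le(L/\eta)\{b_T(\phi)+\rho\|\phi\|_1\}+\zeta,$$
*where*
$$E\zeta^2\lesssim\frac{\|\phi\|_2^2}N+\frac{nA_P(\phi^2)+\{\rho nA_P(|\phi|)\}^2}{N^2}+\mathcal R(\phi)^2 .$$

A learned kernel might favor gaps that are wide by chance. The next lemma shows that this costs only a constant factor.

**Lemma 2 (Oracle inequality for learned kernels).** *Let $P\in\mathcal P(A,\Delta,k)$, and suppose $\rho=0$ or $k\ge m$. There is an event $\mathcal E_1$, determined by $\mathcal D_1$ and of probability at least $1-1/n$, with the following property. If $G$ is $G^\circ$ or a fixed $G_{t,T}$, and $\hat\phi$ minimizes $G+\hat H$, then*
$$E\Big[G(\hat\phi)+nA_P(\hat\phi^2)+1_{\mathcal E_1}\{\rho nA_P(|\hat\phi|)\}^2\Big]\lesssim\inf_\phi\Big\{G(\phi)+k\|\phi\|_{\mathcal Q,2}^2+\rho^2k^2\|\phi\|_{\mathcal Q,1}^2\Big\}.$$

Let $\mathcal R_y$ be the largest value of (2) over $\hat\phi^\circ$, $\hat\phi_{t,\delta_y}$ and $\hat\phi_{t,I}$, where $t$ ranges over the at most five powers of two in $[N/8,3N]$.

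**Theorem 1 (Convergence rate of $\hat\psi$).** *Suppose $\rho=0$ or $k\ge m$. For every $A$, $\Delta$, $P\in\mathcal P(A,\Delta,k)$ and $y\in\mathcal Y$,*
$$E|\hat\psi(y)-\psi(y)|\lesssim\varepsilon(y)+E\min\{1,\mathcal R_y\}.$$

**Corollary 1 (Debiasedness).** *We have $\mathcal R_y=0$ in either of the following cases.*

1. *$\|\hat\pi-\pi\|\le\delta_\pi$ and $e(\phi)\le\delta_\theta M(|\phi|)$ for the kernels above, where $\delta_\theta\le2$ and $\delta_\pi\delta_\theta\le\rho$.*
2. *$|\hat\pi-\pi|\le\rho/2$ everywhere and $\hat\theta_z\equiv0$.*

To evaluate the rate, we describe it through perturbations of the target. Let $\mathcal G$ contain the functions with $\|g\|_{C^s}\le1$ that can be written $g=g_1+g_2+g_3+g_4$ with

$$N\|g_1\|_2^2\le1,\quad \sum_{Q\in\mathcal Q}\Big(N\!\int_Q|g_2|\Big)^2\le k,\quad |g_3|\le\rho,\quad \max_{Q\in\mathcal Q}N\!\int_Q|g_4|\le\rho k.\tag{3}$$

**Lemma 3 (Duality).** $\omega(T)=\sup_{g\in\mathcal G}T(g)$.

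For a dyadic cube $B$ of side $h$, put

$$v_Q=N|Q\cap B|,\qquad p_Q=\frac{v_Q}{v_Q+k},\qquad\Gamma(B)=\sum_{Q\in\mathcal Q:\ h^sp_Q\ge\rho}v_Qp_Q .$$

Informally, $v_Q$ counts the compliers in a gap and $p_Q$ is their share of its treated units. Gaps where nuisance error would swamp the compliers are discarded.

Call $h\in\{1,\frac12,\frac14,\dots\}$ *resolved* if $h^{2s}\Gamma(B)\ge1$ for every dyadic cube $B$ of side $h$. Small $h$ are never resolved, since $\Gamma(B)\le N$. Let $h_*$ be the smallest resolved value, or $1$ if there is none.

**Theorem 2 (Effective bandwidth).** *For all $A,\Delta,k$ and $\rho$, we have $\sup_y\varepsilon(y)\asymp h_*^s$.*

**Corollary 2 (Convergence in $f$-divergence).** *In Thm. 1, suppose $\mathcal R_y=0$ for all $y$ and $\psi\ge\psi_{\min}$ for a known constant $\psi_{\min}>0$. Let $\tilde\psi$ be $\max(\hat\psi,\psi_{\min})$ normalized to integrate to one. For each convex $f\in C^2(0,\infty)$ with $f(1)=0$,*
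$$D_f(\psi,\tilde\psi)\equiv\int\tilde\psi\,f(\psi/\tilde\psi)=O_P(h_*^{2s}).$$

## 4 Minimax optimality

Let $\pi^\circ$ equal $1/3$ on $[0,1/2)$ and $2/3$ on $[1/2,1]$. Let $\mathcal P^\circ$ be the part of $\mathcal P(A,\Delta,k)$ in which $W$ is uniform on $[0,1]$ and $|\pi-\pi^\circ|\le\rho/2$.

**Theorem 3 (Lower bound at every instance).** *Suppose $A(\mathcal Y)+k/n+\Delta\le1-\eta$. For every $y$,*
$$\inf_{\check\psi}\sup_{P\in\mathcal P^\circ}E|\check\psi-\psi(y)|\gtrsim\varepsilon(y),$$
*where the infimum includes estimators that know $A$, $\Delta$ and $k$.*

The hypothesis only leaves room for a positive share of never-takers. By Cor. 1, GLTE with $\hat\pi=\pi^\circ$ and $\hat\theta_z=0$ has no remainder on $\mathcal P^\circ$. Hence **the minimax risk is of order $\varepsilon(y)$, and GLTE attains it simultaneously for all such $A$ and $\Delta$**. This holds for every $k\ge1$ if $\rho=0$, and for every $k\ge\lceil\log n\rceil$ otherwise.

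**Corollary 3 (Exact condition for consistency).** *Let $\rho=0$ and $k=1$, and let $(A_n,\Delta_n)$ satisfy the hypothesis of Thm. 3. Some estimator has $\sup_y\sup_{\mathcal P^\circ}E|\check\psi(y)-\psi(y)|\to0$ if and only if, for every dyadic cube $B$,*
$$(n\Delta_n)^2\sum_{Q\in\mathcal Q_n}|Q\cap B|^2\to\infty .$$

The sum is a population version of Greenwood's sum of squared spacings [22]. It is at least $|B|^2/(n+1)$, so $n\Delta_n^2\to\infty$ is always sufficient. It is necessary when $A_n$ is a fixed multiple of Lebesgue measure. For a fixed $A$ with nowhere dense support, the condition reduces to $n\Delta_n\to\infty$.

## 5 Applications

### 5.1 Three classes of noncompliers

**Corollary 4 (Explicit rates).** *Unless stated otherwise, take $k=1$ if $\rho=0$ and $k=m$ if $\rho>0$. All rates below are capped at one.*

*(a) If $A$ has a density bounded by $\kappa$, then, with constants also depending on $\kappa$,*
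$$h_*^s\lesssim(n\Delta^2)^{-s/(2s+d)}+\rho/\Delta .$$
*This order is exact when the density equals $\kappa>0$.*

*(b) For every $A$,*
$$h_*^s\lesssim\{(n^{-1/2}+\rho)/\Delta\}^{s/(s+d)} .$$
*This order is exact for $A=0$ and $k=n/2$. For $\Delta\le1/4$ it is thus the minimax rate with unrestricted always-takers.*

*(c) Suppose every dyadic cube contains an $A$-null dyadic subcube of relative volume at least $\gamma$. If $\rho>0$, suppose also that $N^{2s/(2s+d)}\ge m$. Then, with constants also depending on $\gamma$,*
$$h_*^s\asymp(n\Delta)^{-s/(2s+d)}+\rho .$$

With $s=2$ and fixed $\Delta$, part (a) is the setting of [1], and it has the order of (1) at the best bandwidth. If $\rho\lesssim n^{-2/(d+4)}$, Cor. 2 gives $D_f=O_P(n^{-4/(d+4)})$, the square of the rate in [1, Cor. 3].

Part (c) covers always-takers supported on finitely many points or hyperplanes. Its first term is the rate available when all compliers are labeled. The amplification of nuisance error by $1/\Delta$ also disappears.

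### 5.2 A separation with bounded densities

**Proposition 1 (Separation from KLTE).** *There is a fixed $A$, with density at most $1/2$, for which the following holds. Let there be no covariates, with $\pi=1/2$ known, $\psi\equiv1$, $A_P=A$ and $\Delta_P=n^{-1/2}$. Then GLTE, with $\rho=0$ and $\hat\theta_z=0$, satisfies*
$$\sup_yE|\hat\psi(y)-\psi(y)|\lesssim(n^{-1/2}\log^2n)^{s/(2s+d)} .$$
*KLTE with the Gaussian kernel and the true nuisances is inconsistent at every $y$, for every deterministic bandwidth sequence.*

## 6 Conclusion

The difficulty of estimating an LTE density is governed by the number of compliers and the gaps between noncomplier outcomes. GLTE adapts to both and attains the local minimax risk (Thms. 1–3). For fixed $\Delta$ and bounded densities, its pointwise rate agrees with that of [1]. The pointwise gains arise with weak instruments or irregular noncomplier distributions.

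The estimator requires $s$, $L$, $\eta$ and $\rho$. Its dependence on nuisance error is optimal for a given tolerance $\rho$, and further structure in the nuisances could permit faster rates. We have not studied the numerical solution of the convex programs.

# Appendix

## A Proofs

### A.1 Proofs for Sec. 3

**Proof of Lemma 1.** Write $\pi_1=\pi$ and $\pi_0=1-\pi$. Conditioning on $(Z,W)$ gives
$$EV[\phi]-\Delta_P\!\int\!\phi\psi=\sum_z(2z-1)E\big[(\pi_z/\hat\pi_z-1)(\theta_z[\phi]-\hat\theta_z[\phi])\big],$$
which is at most $R(\phi)/\eta$ in absolute value.

Both $\|\phi(Y)X\|^2$ and $\|\theta_z[\phi]\|^2$ are at most $M(\phi^2)$, by monotonicity and Jensen's inequality. So the standard deviation of $\hat U[\phi]$ is $\lesssim\{M(\phi^2)^{1/2}+e(\phi)\}/\sqrt n$. By (2),
$$R(\phi)+e(\phi)/\sqrt n\le\rho A_P(|\phi|)+\rho\Delta_PL\|\phi\|_1+2\sqrt{M(\phi^2)/n}+\Delta_P\mathcal R(\phi).$$
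Divide by $\Delta_P\asymp N/n$. The claim follows from $M(\phi^2)\le A_P(\phi^2)+\Delta_PL\|\phi\|_2^2$ and $|\int\phi\psi-T(\psi)|\le Lb_T(\phi)$. ∎

**Proof of Lemma 2.** Let $Y_i'=Y_i$ if $(Z_i,X_i)=(0,1)$. Otherwise let $Y_i'=\dagger$, an extra symbol at which every kernel is zero. The restriction $\tilde A$ of the law of $Y_i'$ to $\mathcal Y$ satisfies $\eta A_P\le\tilde A\le A_P$. Denote the infimum in the lemma by $\Omega$.

*Step 1: the minimum value.* Each $Q\in\mathcal Q$ has $A(Q)\le k/n$, so $A_P(Q)\le3k/n$. Let $n_Q$ and $n_Q'$ count the points $Y_i'\in Q$ in $\mathcal D_2$ and $\mathcal D_1$. Their second moments are $\lesssim k^2$.

The set $Q$ meets at most $1+n_Q$ members of $\mathcal S$ and at most $2+n_Q'/m$ members of $\mathcal S'$. For fixed $\phi$, therefore,
$$\|\phi\|_{\mathcal S,2}^2\le\sum_Q(1+n_Q)\operatorname*{ess\,sup}_Q\phi^2,\qquad m\|\phi\|_{\mathcal S',1}\le\sum_Q(2m+n_Q')\operatorname*{ess\,sup}_Q|\phi| .$$
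Take expectations in the first bound and apply Minkowski's inequality to the second. Since $\rho m\le\rho k$,
$$E\min(G+\hat H)\lesssim\Omega.\tag{4}$$
The same holds if $\mathcal D_2$ has $n+1$ observations. In particular $EG(\hat\phi)\lesssim\Omega$.

*Step 2: the term in $\rho$.* Let $\mathcal E_1$ be the event that $\tilde A(S)\le32m/n$ for all $S\in\mathcal S'$. Set $\tau(\dagger)=2$ and represent the values $\tau(Y_i')$ in $\mathcal D_1$ as quantile transforms of independent uniforms. Each $S\in\mathcal S'$ corresponds to an interval of length $\tilde A(S)$ containing fewer than $m$ uniforms.

Divide $[0,1]$ into blocks of length $16m/n$ and one shorter remainder. By Chernoff's bound, a full block contains fewer than $8m$ uniforms with probability at most $e^{-2m}\le n^{-2}$. Any interval longer than $32m/n$ contains a full block. Hence $P(\mathcal E_1^c)\le1/n$.

On $\mathcal E_1$ we have $nA_P(|\hat\phi|)\le(32m/\eta)\|\hat\phi\|_{\mathcal S',1}$, because $\hat\phi$ vanishes at the cut points. Now apply (4).

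*Step 3: the variance term.* Condition on $\mathcal D_1$ and add one independent observation to $\mathcal D_2$. Let $\mathcal S^+$ and $\phi^+$ be the resulting gaps and minimizer. Let $\phi^i$ be the minimizer with observation $i$ omitted. We claim that
$$\sum_{i=1}^{n+1}\phi^i(Y_i')^2\le16\|\phi^+\|_{\mathcal S^+,2}^2.\tag{5}$$

If $Y_i'=\dagger$, or if $\tau(Y_i')$ remains a cut point after the omission, the $i$th term is zero. Otherwise the omission merges two adjacent gaps. Let $a,b$ be the essential suprema of $|\phi^+|$ on them, and let $c$ be that of $|\phi^i|$ on their union. Let $F$ be the objective without the terms of these two gaps in $\|\cdot\|_{\mathcal S^+,2}^2$. It is convex.

Optimality of $\phi^i$ gives
$$F(\phi^i)+c^2\le F(\phi^+)+\max(a,b)^2 .$$
At $(1-\lambda)\phi^++\lambda\phi^i$, the full objective is at most
$$(1-\lambda)F(\phi^+)+\lambda F(\phi^i)+\{a+\lambda(c-a)\}^2+\{b+\lambda(c-b)\}^2 .$$
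This expression equals the minimum at $\lambda=0$, so its derivative there is nonnegative:
$$0\le F(\phi^i)-F(\phi^+)+2a(c-a)+2b(c-b).$$
Combining the two inequalities yields $c^2\le2c(a+b)$. Thus $\phi^i(Y_i')^2\le c^2\le8(a^2+b^2)$. Each gap arises for at most two indices $i$, which proves (5).

By exchangeability, the left side of (5) has expectation $(n+1)E\tilde A(\hat\phi^2)$. The lemma follows from $A_P\le\tilde A/\eta$ and (4). ∎

**Proof of Theorem 1.** Taking $\phi=0$ shows that $\omega(T)\le1$. Testing the bias against $g=1$ shows that
$$\omega(I)\ge\inf_{x\in\mathbb R}\{|1-x|+|x|/\sqrt N\}\ge n^{-1/2}.$$
The loss is at most $L$, so we may assume $\omega(I)\le\eta/(8L)$. Let $\mathcal F$ be the $\sigma$-field generated by $\mathcal D_0,\mathcal D_1,\mathcal D_2$.

*The pilot.* A kernel with $b_I+\sigma\le2\omega(I)$ is feasible for $G^\circ$. Hence the infimum in Lemma 2 is $\lesssim N^2\omega(I)^2$. Jensen's inequality then gives $E\|\hat\phi^\circ\|_2^2\lesssim N\omega(I)$.

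Lemma 1, applied given $\mathcal F$, gives $|\hat N/(n\Delta_P)-1|\le1/4+\zeta$. Let
$$\mathcal E=\mathcal E_1\cap\{|\hat N/(n\Delta_P)-1|\le1/2\}.$$
We have $P(\zeta>1/4\mid\mathcal F)\le\min\{1,16E[\zeta^2\mid\mathcal F]\}$. Lemmas 1 and 2 therefore imply
$$P(\mathcal E^c)\lesssim\omega(I)+E\min\{1,\mathcal R_y\}.\tag{6}$$
On $\mathcal E$, $\hat t$ is a power of two in $[N/8,3N]$.

*The ratio.* Fix such a power $t$ and $T\in\{\delta_y,I\}$. Put $D_{t,T}=\hat U[\hat\phi_{t,T}]/\Delta_P-T(\psi)$. For $G_{t,T}$, the infimum in Lemma 2 is $\lesssim N^2\omega(T)^2$. So on $\mathcal E_1$,
$$E[D_{t,T}^2\mid\mathcal F]\lesssim\Xi_{t,T}+\mathcal R_y^2,\tag{7}$$
for some $\Xi_{t,T}\ge0$ with $E\,\Xi_{t,T}\lesssim\omega(T)^2$.

On $\mathcal E$, we have
$$|\hat\psi(y)-\psi(y)|\le2|D_{\hat t,\delta_y}|+2L|D_{\hat t,I}|\le2L\sum_{t,T}|D_{t,T}|.\tag{8}$$
Indeed, if $|D_{\hat t,I}|\le1/2$, the normalized denominator is at least $1/2$. Otherwise the bound follows from clipping. The last sum is over fixed values of $t$, so the dependence of $\hat t$ on $\mathcal D_3$ is harmless.

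Take conditional expectations, cap them at $L$, and combine (6)–(8). ∎

**Proof of Corollary 1.** In the first case, Cauchy–Schwarz gives $R(\phi)\le\rho M(|\phi|)$ and $e(\phi)\le2M(\phi^2)^{1/2}$. In the second, the same bounds follow from $E|\theta_z[\phi]|\le M(|\phi|)$ and $\|\theta_z[\phi]\|^2\le M(\phi^2)$. ∎

**Proof of Lemma 3.** Let $\mathcal K\subset L^1$ be the set of sums satisfying (3). By Hölder's inequality and its sharpness, $\sup_{q\in\mathcal K}\int\phi q=\sigma(\phi)$. Thus $T(g)\le b_T(\phi)+\sigma(\phi)$ for all $g\in\mathcal G$ and all $\phi$.

Conversely, define
$$\Phi(f)=\sup\{T(g):\|g\|_{C^s}\le1,\ g+f\in\mathcal K\},\qquad f\in L^1 .$$
This function is concave, at most one, and nonnegative on $\mathcal K$. Since $\mathcal Q$ is finite, the second constraint in (3) makes $\mathcal K$ a neighborhood of zero. By Hahn–Banach, $\Phi$ has a supergradient $-\phi\in L^\infty$ at zero.

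For $\|g\|_{C^s}\le1$ and $q\in\mathcal K$, it follows that
$$T(g)\le\Phi(q-g)\le\Phi(0)-\int\phi q+\int\phi g .$$
Rearranging and taking suprema over $g$ and $q$ gives $b_T(\phi)+\sigma(\phi)\le\Phi(0)$. ∎

**Proof of Theorem 2.** By Lemma 3 and the symmetry of $\mathcal G$, it suffices to show that $\sup_{g\in\mathcal G}\|g\|_\infty\asymp h_*^s$.

*Lower bound.* The scale $h=h_*/2$ is not resolved, so some cube $B$ of side $h$ has $h^{2s}\Gamma(B)<1$. A rescaled smooth bump gives $g$ with $\|g\|_{C^s}\le1$, $0\le g\le\frac12h^s1_B$ and $\|g\|_\infty\gtrsim h^s$. Assign each piece $g1_Q$ to one component, as follows.

| Case | Consequence | Component |
|---|---|---|
| $h^sp_Q\ge\rho$, $v_Q\ge k$ | $v_Q\le2v_Qp_Q$ | $g_1$ |
| $h^sp_Q\ge\rho$, $v_Q<k$ | $v_Q^2/k\le2v_Qp_Q$ | $g_2$ |
| $h^sp_Q<\rho$, $v_Q\ge k$ | $h^s\le2\rho$ | $g_3$ |
| $h^sp_Q<\rho$, $v_Q<k$ | $h^sv_Q\le2\rho k$ | $g_4$ |

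Both $N\|g_1\|_2^2$ and $k^{-1}\sum_Q(N\int_Q|g_2|)^2$ are at most $h^{2s}\Gamma(B)/2$. The last two rows give the remaining constraints in (3). Hence $g\in\mathcal G$.

*Upper bound.* If no scale is resolved, use $\|g\|_\infty\le1$. Otherwise let $h=h_*$. For each cube $B$ of side $h$, define the probability density
$$\phi_B=\frac N{\Gamma(B)}{\sum_Q}'p_Q1_{Q\cap B},$$
where the prime restricts the sum to $h^sp_Q\ge\rho$.

The squares of the first two terms of $\sigma(\phi_B)$ sum to
$$\Gamma(B)^{-2}{\sum}'(v_Q+k)p_Q^2=1/\Gamma(B)\le h^{2s}.$$
The last two terms sum to $\rho\sum'v_Q/\Gamma(B)\le h^s$. Thus $|\int\phi_Bg|\le3h^s$ for every $g\in\mathcal G$. By continuity, each $B$ contains a point where $|g|\le3h^s$.

Fix a power of two $\Lambda\ge\max(1,4d\ell^2)$. If $\Lambda h>1$, then $\|g\|_\infty\le1\lesssim h^s$. Otherwise, on a dyadic cube of side $\Lambda h$, $g$ is within $Ch^s$ of a Taylor polynomial $q$ of degree at most $\ell$. Let $q_{\max}$ be the supremum of $|q|$ on that cube.

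Markov's polynomial inequality bounds each partial derivative of $q$ by $2\ell^2q_{\max}/(\Lambda h)$. So $q$ oscillates by at most $q_{\max}/2$ on each subcube of side $h$. Therefore $q_{\max}\le(3+C)h^s+q_{\max}/2$, and $\|g\|_\infty\lesssim h^s$. ∎

**Proof of Corollary 2.** The event $\mathcal E$ does not depend on $y$. Square (8), integrate over $y$, and use (6), (7) and Thm. 2. This gives $E\|\hat\psi-\psi\|_2\lesssim h_*^s$.

Truncation and normalization increase the $L^2$ error by at most a constant factor. Both $\psi$ and $\tilde\psi$ lie in a fixed compact subinterval of $(0,\infty)$. Expand $f$ at $1$. The linear term integrates to zero, so $D_f(\psi,\tilde\psi)\le C\|\hat\psi-\psi\|_2^2$, with $C$ depending also on $f$ and $\psi_{\min}$. ∎

### A.2 Proofs for Sec. 4

**Proof of Theorem 3.**

*Step 1: the perturbation.* By Lemma 3, choose $g\in\mathcal G$ with $|g(y)|+|I(g)|\ge\varepsilon(y)/4$. Replacing each $g_i$ by $g|g_i|/\sum_j|g_j|$, with $0/0=0$, preserves (3) and ensures $|g_i|\le1$.

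Let $\chi$ be a translate of a fixed smooth periodic function, with $\int\chi=0$ and $\chi(y)=1$. Choose a constant $\gamma>0$ so that $1+\gamma\chi\ge1/2$ and $\|1+\gamma\chi\|_{C^s}\le(1+L)/2$. The densities $1$ and $1+\gamma\chi$ differ by $\gamma$ at $y$. Hence one of them, say $\psi^\circ$, satisfies
$$|g(y)-\psi^\circ(y)I(g)|\gtrsim\varepsilon(y).\tag{9}$$

*Step 2: the background.* Put $r=k/n$, $c_0=0$ and $c_{J+1}=1$. For $0\le j\le J$, define a measure $\nu_j$ as follows.

- If $c_j<c_{j+1}$, it has density $\frac12\sum_{i\in\{2,4\}}|g_i|/\int_Q|g_i|$ on the corresponding gap $Q$. A ratio with zero denominator is replaced by $1/|Q|$.
- If $c_j=c_{j+1}<1$, it is the unit mass at $\tau^{-1}(c_j)$. This point is the origin or an atom of $A$.
- If $c_j=c_{j+1}=1$, which requires $j=J$, it is zero.

Set $A'=r\sum_j\nu_j$. On $[c_j,c_{j+1})$, both $F_A$ and $F_{A'}$ lie in $[jr,(j+1)r]$. Thus $\sup_t|F_{A'}(t)-F_A(t)|\le r$. By (3), the density $a$ of the absolutely continuous part of $A'$ satisfies
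$$n\Delta^2\int\frac{g_2^2}a\le\frac{2n\Delta^2}r\sum_Q\Big(\int_Q|g_2|\Big)^2\le2,\qquad \Delta|g_4|\le2\rho a.\tag{10}$$

*Step 3: the laws.* We specify each law through its propensity and the conditional sub-probability measures of $Y_1$ for always-takers and compliers. The remaining units are never-takers, whose $Y_1$ is irrelevant. The variable $Y_0$ is uniform and independent of everything else. Given $W$, the instrument is drawn independently.

Write $p=\pi^\circ(W)$ and $u=\Delta\psi^\circ$. Under $P_0$, the propensity is $p$, the always-taker measure is $A'$, and the complier density is $u$.

For the alternatives, split $[0,1]$ into $2\Lambda$ equal intervals, where $\Lambda$ is a large integer. Given signs $\lambda_j$, let $\xi(W)$ equal $\lambda_j$ and $-\lambda_j$ on the two halves of interval $j$. For a small constant $\alpha>0$, put $q=8(p-\frac12)\alpha\Delta g_4$. Define $P_\lambda$ by

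$$\begin{aligned}
\text{propensity:}\quad&p+\rho\xi/2,\\
\text{always-takers:}\quad&A'+q\{1+2(1-p)\xi/\rho\}\,dy,\\
\text{compliers:}\quad&u+\alpha\Delta\{g_1+g_2+g_3(1-2p\xi/\rho)\}-q/p .
\end{aligned}$$

If $\rho=0$, then $g_3=g_4=0$ and their terms are omitted.

By (10), the always-taker perturbation is at most $C\alpha a$ in absolute value. By (3) and $|g_i|\le1$, the complier perturbation is at most $C\alpha u$. Also $A'(\mathcal Y)+\Delta\le1-\eta$. So for small $\alpha$ these are valid laws, with propensities in $[1/4,3/4]$.

For every $\lambda$, we have $E[\xi\mid p]=0$, $Eq=0$ and $E[q/p]=-\alpha\Delta g_4$. Hence the marginal always-taker measure is exactly $A'$, and the marginal complier density is $\Delta(\psi^\circ+\alpha g)$. Every $P_\lambda$ thus has the target
$$\psi'=\frac{\psi^\circ+\alpha g}{1+\alpha I(g)} .$$
For small $\alpha$, $P_0$ and all the $P_\lambda$ belong to $\mathcal P^\circ$. By (9), $|\psi'(y)-\psi^\circ(y)|\gtrsim\alpha\varepsilon(y)$.

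*Step 4: indistinguishability.* Let $\bar P$ be the law of one observation when $\xi$ is replaced by an independent, unobserved fair sign. Averaging over that sign gives
$$E\big[(1-p-\rho\xi/2)\{1+2(1-p)\xi/\rho\}\big]=0,$$
$$E\big[(p+\rho\xi/2)\{1+2(1-p)\xi/\rho\}\big]=1,\qquad E\big[(p+\rho\xi/2)(1-2p\xi/\rho)\big]=0 .$$
The contributions of $g_3$ and $g_4$ therefore cancel. Thus $\bar P$ agrees with $P_0$ except given $Z=1$. There the treated outcome density gains $f=\alpha\Delta(g_1+g_2)$, and the probability of being untreated loses $\int f$.

Under $P_0$, the latter probability is at least $\eta$. Cauchy–Schwarz gives $(\int f)^2\le\int f^2/(a+u)$. Using (3), (10) and $u\ge\Delta/2$,
$$n\chi^2(\bar P,P_0)\le(1+\eta^{-1})\,2n\alpha^2\Delta^2\int\Big(\frac{g_1^2}u+\frac{g_2^2}a\Big)\le8(1+\eta^{-1})\alpha^2 .$$
For small $\alpha$, the total variation distance between $\bar P^{4n}$ and $P_0^{4n}$ is at most $1/4$.

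Now draw $\lambda$ uniformly. Given that the covariates fall in distinct intervals, the $\xi(W_i)$ are independent fair signs. So the mixture of the $P_\lambda^{4n}$ is within total variation $(4n)^2/\Lambda$ of $\bar P^{4n}$. For large $\Lambda$, it is within $1/2$ of $P_0^{4n}$.

Le Cam's two-point inequality bounds the maximal risk below by $|\psi'(y)-\psi^\circ(y)|/4\gtrsim\varepsilon(y)$. ∎

**Proof of Corollary 3.** By Thms. 1–3, consistency is possible exactly when $h_*\to0$.

For $\rho=0$, $\Gamma$ increases under inclusion of cubes. So $h_*\to0$ forces $\Gamma(B)\to\infty$ for every fixed $B$. Conversely, if all these limits hold, every fixed scale is eventually resolved.

Finally, with $S=\sum_Qv_Q^2$, we have $S/(1+\sqrt S)\le\Gamma(B)\le S$. ∎

### A.3 Proofs for Sec. 5

**Proof of Corollary 4.** Let $B$ be a dyadic cube of side $h$. If it meets the quantile gaps with indices $i<j$, then $A(B)\ge(j-i-1)k/n$. So it meets at most $2+nA(B)/k$ gaps, and over these gaps
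$$\sum(v_Q+k)\le Nh^d+nA(B)+2k .$$
Put $\bar p=Nh^d/\{Nh^d+nA(B)+2k\}$. Gaps with $p_Q<\bar p/2$ contribute at most half of $\sum v_Q=Nh^d$. Consequently,
$$h^s\bar p\ge2\rho\quad\Longrightarrow\quad\Gamma(B)\ge Nh^d\bar p/4.\tag{11}$$

(a) For $h\ge n^{-1/(2s+d)}$ we have $k\lesssim nh^d$, so $\bar p\gtrsim\Delta$. By (11), $h$ is resolved once $h^s\ge C\rho/\Delta$ and $n\Delta^2h^{2s+d}\ge C$. If the density equals $\kappa$, then $p_Q\le v_Q/k\le\Delta/\kappa$. In that case both conditions are also necessary, up to constants.

(b) We always have $\bar p\ge\Delta h^d/4$. By (11), $h$ is resolved once $\Delta h^{s+d}\ge8(\rho+n^{-1/2})$. For $A=0$ and $k=n/2$, there is a single gap and $p_Q\le2\Delta h^d$. The same condition is then necessary, up to constants.

(c) For any $A$, a resolved $h$ must satisfy $h^s\ge\rho$ and $Nh^{2s+d}\ge1$. Conversely, an open interval on which $F_A$ is constant contains no $c_j$. So an $A$-null dyadic cube lies in one gap, apart from one point. That gap has $v_Q\ge\gamma Nh^d$.

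If $Nh^{2s+d}\ge C$ with $C$ large, then $v_Q\ge k$ and $p_Q\ge1/2$. If also $h^s\ge2\rho$, then $\Gamma(B)\ge\gamma Nh^d/2$, and $h$ is resolved. ∎

**Proof of Proposition 1.** Let $\gamma_j=1/\{4(j+1)^2\}$ for $j\ge0$. From each dyadic cube of side $2^{-j}$, delete a dyadic subcube of relative volume in $(2^{-d}\gamma_j,\gamma_j]$. The deleted volume is less than $1/2$. Let $A$ be half of Lebesgue measure on what remains, so that $1/4<A(\mathcal Y)\le1/2$.

*GLTE.* Take $k=1$ and $N=\sqrt n$. As in Cor. 4(c), each cube of side $h$ meets a gap with $v_Q\gtrsim Nh^d/\log^2(2/h)$. Hence $h_*\lesssim(N^{-1}\log^2n)^{1/(2s+d)}$. Apply Thms. 1 and 2 and Cor. 1.

*KLTE.* Put $f=K_{h,y}-1$. The error is $\hat U[f]/\hat U[1]$, and $\hat U[1]=O_P(n^{-1/2})$. It suffices to show that $\hat U[f]$ is not $o_P(n^{-1/2})$. With the true nuisances,
$$V[f]=(2Z-1)\{2f(Y)X-\vartheta\},\qquad\vartheta=\theta_0[f]+\theta_1[f].$$

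Let $\beta\le1/2$. For the Gaussian kernel, $|f(y')|<\beta$ forces $h\le1$ and confines $|y'-y|^2$ to an interval of length $O(\beta)$. The set of such $y'$ has volume $O(\sqrt\beta)$. We can therefore fix $\beta>0$ with $A\{|f|\ge\beta\}\ge1/8$ for all $h$.

If $|\vartheta|\ge\beta$, every never-taker has $|2f(Y)X-\vartheta|\ge\beta$. Otherwise every always-taker with $|f(Y)|\ge\beta$ does. So with probability tending to one, at least $n/10$ noncompliers have coefficients of size at least $\beta$. Conditionally on all types, potential outcomes and the other instruments, their signs $2Z-1$ are independent and fair.

Erdős [23] proved that a random signed sum of $n'$ numbers of size at least $\beta$ falls in any open interval of length $2\beta$ with probability at most $\binom{n'}{\lfloor n'/2\rfloor}2^{-n'}$. Hence, for every $x>0$,
$$P\big(|\hat U[f]|\le x/\sqrt n\big)\le Cx/\beta+o(1).$$
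Taking $x$ small completes the proof. ∎
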